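\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{latexsym,amsmath,amssymb}

\newcommand{\OPTs}{\ensuremath{{\sf OPT}(\sigma)}}
\newcommand{\DNF}{\ensuremath{{\sf DNF}}}
\newcommand{\A}{\ensuremath{{\sf A}}}
\newcommand{\T}{\ensuremath{{\cal T}}}
\newcommand{\F}{\ensuremath{{\cal F}}}
\newcommand{\CASE}[1]{\smallskip\noindent\textbf{#1.} }

\begin{document}
\title{Item Precision and the Limits of Little Advice in Online Bin Covering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Item Precision and Advice in Online Bin Covering}
\institute{}
\maketitle

\begin{abstract}
In online bin covering, $n$ items arrive one at a time and must be
distributed so that as many bins as possible reach level~1. Brodnik
{\em et al.}\ obtain the asymptotic competitive ratio $135/242$ with
$O(\log\log n)$ bits of advice, and $2/3$ with $O(\zeta+\log n)$ bits when
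the items are $\zeta$-bit rationals. We study how far one can get with advice
that is too short to spell out a single item. For $\zeta$-bit items smaller
than $1/k$, we show that $O(\log\zeta)$ bits achieve every ratio below
$1-1/(2k+2)$, whereas every ratio above $1-1/(2k+4+1/k)$ requires
$\Omega(\min\{n,\zeta\})$ bits. Little advice can therefore halve the loss
$1/(k+1)$ of Dual Next Fit, and the factor two is optimal as $k\to\infty$. For
unrestricted sizes ($k=1$) the two bounds are $3/4$ and $6/7$; the previous
impossibility bound was $15/16$. If the precision is unbounded and $k\geq3$,
halving the loss is impossible even with $o(n)$ bits, and the fraction of
the loss that such advice can remove is only $O((\log k)/k)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Bin covering is the task of dividing items with sizes in $]0,1[$ among as
many bins as possible so that each of these bins gets a total of at least~1.
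An online strategy must choose a bin for each item before it sees the next one.
{\em Dual Next Fit\/} (\DNF) has competitive ratio $1/2$~\cite{assmann}, and
this is optimal for {\em pure\/} strategies, those without advice~\cite{totik}.

Boyar {\em et al.}~\cite{boyar} let an oracle assist the strategy. On inputs
of length $n$, they prove that $o(\log\log n)$ bits of advice do not help, that
$O(\log\log n)$ bits give the asymptotic ratio $8/15$, and that $\Omega(n)$
bits are needed to exceed $15/16$. Brodnik, Nilsson, and
Vujovi\'c~\cite{little} raise $8/15$ to $135/242$. In earlier
work~\cite{exact}, the same authors reach $2/3$ by sending the exact size of one
item. This takes $O(\zeta+\log n)$ bits for $\zeta$-bit rational items.

Brodnik {\em et al.}~\cite[Section~3]{little} remark that a truncated item size
will do in favorable cases. This raises the question of what can be achieved
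on {\em all\/} $\zeta$-bit inputs with far fewer than $\zeta$ bits of advice.
Their strategies also leave most small items to \DNF, which guarantees
$k/(k+1)$ on items smaller than $1/k$, and one may ask how much advice can
improve this step. We treat the two questions together.

\paragraph*{Our Results.}
Fix an integer $k\geq1$ and let all items be smaller than $1/k$, so that
$k=1$ puts no restriction on the sizes. The {\em loss\/} of a strategy is one minus
its competitive ratio. We prove the following for deterministic strategies.
\begin{enumerate}
\item On $\zeta$-bit inputs, $O(\log\zeta)$ bits achieve every ratio below
$1-1/(2k+2)$, and $O(\zeta)$ bits achieve every ratio below~1. Neither bound
depends on $n$ (Theorem~\ref{thm:strategy}).
\item Every ratio above $1-1/(2k+4+1/k)$ requires $\Omega(\min\{n,\zeta\})$ bits
(Theorem~\ref{thm:mantissa}). The loss $1/(2k+2)$ is thus optimal up to a factor
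$1+O(1/k)$ among strategies reading $o(\min\{n,\zeta\})$ bits.
\item If the precision is unbounded, then $o(n)$ bits cannot achieve a ratio above
$k/(k+1)+(1+\ln k)/(k(k+1))$. For $k\geq3$ they cannot approach $1-1/(2k+2)$
(Theorem~\ref{thm:exponent}).
\item Every ratio above $k/(k+1)$ requires $\log\min\{\zeta,\log n\}-O(1)$ bits
(Theorem~\ref{thm:log}, an adaptation of a bound in~\cite{boyar}).
\end{enumerate}
The table gives the first few values.

\begin{center}
\renewcommand{\arraystretch}{1.15}\setlength{\tabcolsep}{5pt}
\begin{tabular}{l|ccc}
 & $k=1$ & $k=2$ & $k=3$\\\hline
achieved by \DNF & $1/2$ & $2/3$ & $3/4$\\
approached with $O(\log\zeta)$ bits & $3/4$ & $5/6$ & $7/8$\\
not exceeded with $o(\min\{n,\zeta\})$ bits & $6/7$ & $15/17$ & $28/31$\\
not exceeded with $o(n)$ bits, $\zeta$ unbounded & $2\sqrt2-2$ & $59/69$ & $131/150$
\end{tabular}
\end{center}

For example, if $k=1$ and $\zeta\leq\log n$, then the best ratio for the advice size
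$O(\log\log n)$ of~\cite{boyar,little} lies between $3/4$ and $6/7$. For fixed
$k$, we do not close the gap between the first two results.

\section{Preliminaries}\label{sec:prel}

An input $\sigma$ is {\em $k$-bounded\/} if its items lie in $]0,1/k[$. It has
{\em precision\/} $\zeta$, for an integer $\zeta\geq2$, if every item is a
rational number with denominator at most $2^\zeta$. The {\em level\/} of a bin
is the total size of its items, and a bin is {\em covered\/} if its level is at
least~1. A strategy \A\ is {\em $R$-competitive\/} on a class of inputs if
\[
|\A(\sigma)|\geq R\cdot|\OPTs|-C
\]
throughout the class. Here $|\A(\sigma)|$ and $|\OPTs|$ count the bins covered by
\A\ and by an optimal solution, and the constant $C$ is independent of $n$
and~$\zeta$. The strategy \DNF\ fills one bin at a time until it is covered.
On $k$-bounded inputs its levels stay below $1+1/k$, so it is
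$k/(k+1)$-competitive.

We use the advice-on-tape model as in~\cite{boyar,little}. An oracle that knows
$\sigma$ writes on a tape, using self-delimiting encodings, and we count the
bits that the strategy reads. We write $b(n,\zeta)$ for the largest number of bits
read on inputs of length at most $n$ and precision $\zeta$. Hidden constants may
depend on $k$ and on the target ratio, and in lower bounds also on $C$, but
never on $n$ or $\zeta$. (In statements about growing $k$, the constants are
absolute.) We write $\log$ for the logarithm to base two.

\paragraph*{Approximations using Floating Point Values.}
Let $K\geq k$ be an integer constant, to be chosen in Section~\ref{sec:strategy}.
Let \F\ be the set of fractions in $[0,1]$ with denominator at most $2^K$, and let
$\|x\|$ be the distance from $x$ to~\F. Put $\eta=2^{-K-3}/K$.

For $x\in\,]0,1]$, let $f\in\F$ be nearest to $x$. If $x=f$, define $x^-=x$.
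Otherwise, let $u$ be the largest power of two with $u\leq\eta\|x\|$ and define
$x^-=f+u\lfloor(x-f)/u\rfloor$. Since $\|x\|\leq x$, we have
\begin{equation}\label{eq:round}
0<x-\eta\|x\|\leq x^-\leq x.
\end{equation}
There are $O(1)$ choices for $f$ and for the integer $\lfloor(x-f)/u\rfloor$, whose
absolute value is at most $2/\eta+1$. If $x\notin\F$ has denominator at most
$k2^\zeta$, then $\|x\|\geq1/(k2^{\zeta+K})$, so $\log(1/u)\leq\zeta+O(1)$. For
every $x$ with such a denominator, $x^-$ can therefore be encoded in
$O(\log\zeta)$ bits.

\section{Previous Strategies and the Effect of Rounding}\label{sec:previous}

The strategies in~\cite{boyar,exact,little} reserve some bins for one large item
together with small items. In~\cite{exact}, an exact size threshold tells the
strategy which large items are suitable, and the ratio $2/3$ is shown to be
tight for that approach. In~\cite{boyar,little}, the advice instead points to a
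part of the input that contains many suitable items.

We use a constant number of thresholds, none of which needs to be exact. The
difficulty is that an arbitrarily small downward rounding can uncover every bin of an optimal
solution. Suppose that each optimal bin is $\{\theta,1-\theta\}$ with
$\theta>1/2$. Four such bins can be rearranged into the three bins
\[
\{\theta,\theta\},\qquad\{\theta,1-\theta,1-\theta\},\qquad\{\theta,1-\theta,1-\theta\},
\]
and these tolerate rounding. We show that something similar is always possible.
Either the items of a bin are close to fractions with small denominators, and can
be described accurately, or the bin has many different subset sums, and
its copies can gain slack by exchanging subsets. The worst bin for this argument
has $k$ items of size $\theta$ and one of size $1-k\theta$. It is also the basis of our
main lower bound.

Several of our tools are known. Linear grouping is due to Fernandez de la Vega and
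Lueker~\cite{vega}. Separating large from small items by rank comes from the
approximation scheme for bin covering by Csirik {\em et al.}~\cite{cjk}.
Repeating a fixed template of bins is the method of Angelopoulos
{\em et al.}~\cite{aks} and, for covering with a known finite set of sizes, of Berg
and Kamali~\cite{berg}. Lemma~\ref{lem:sums} is an error-tolerant relative of
Lev's description of sequences of $m$ positive integers with fewer than $2m$
subset sums~\cite{lev}. Our lower bounds hide a threshold by a binary search, as in the binary
separation problem of Boyar {\em et al.}~\cite{packing}, and they pass from random
inputs to advice in the spirit of Mikkelsen~\cite{mikkelsen}.

The closest study of precision is by Borodin {\em et al.}~\cite{borodin}, for the
different problem of packing as many items as possible into given bins. They show
that $O(\zeta+\log n)$ bits give a near-optimal solution, and that this
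takes $\Omega(n)$ bits when $\zeta$ is unbounded. Our $O(\zeta)$-bit strategy is
a counterpart of their upper bound. Our main concern is what happens below $\zeta$ bits.

\section{A Strategy that Halves the Loss}\label{sec:strategy}

Let $\sigma$ be a $k$-bounded input of precision $\zeta$ with $N=|\OPTs|\geq1$.
Fix $0<\epsilon<1$ and put
\[
\Lambda=\lceil2(k+1)/\epsilon\rceil,\qquad K=\lceil\Lambda/\epsilon\rceil+k,
\qquad L=\lfloor K/\epsilon\rfloor.
\]
The oracle first turns an optimal solution into a covering with a short
description. We then show how to reproduce that covering online.

\subsection{Replacing the Tiny Items}

Given $h>0$, we call the items of size at least $h$ {\em coarse\/} and the other
items {\em sand}. Let $W$ be the total size of the sand. We replace the sand by
virtual items, called {\em portions}. An {\em element\/} is a coarse item or a portion.

\begin{lemma}\label{lem:sand}
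There are $h\in\{1,2^{-1},\ldots,2^{-\zeta}\}$ and a multiset of portions, with
sizes in $]0,1/k]$ and denominators at most $k2^\zeta$, such that
\begin{equation}\label{eq:sand}
\sum_{\text{\rm portions }q}(q+h)\leq W
\end{equation}
and the elements can cover at least $(1-2\epsilon)N-1$ bins with at most $K$
elements each.
\end{lemma}
\begin{proof}
Choose the smallest $h$ in the given set for which there are at most $\Lambda N$
coarse items; $h=1$ qualifies. Start from an optimal solution in which every item lies
in one of the $N$ covered bins. If $h=2^{-\zeta}$, there is no sand and we skip
to the last paragraph of the proof.

Otherwise, more than $\Lambda N$ items have size at least $h/2$. Dissolve the
$\lceil\epsilon N\rceil$ bins that contain the most of these. This frees at least
$\epsilon\Lambda N\geq2(k+1)N$ such items. Add $2(k+1)$ of them to each remaining
bin, which raises its level to at least $1+(k+1)h$.

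Consider a remaining bin, let $s$ be the amount of sand in it, and remove this sand.
If $s\leq(k+1)h$, the bin is still covered. If not, let
$z=\min\{1,h\lfloor s/h\rfloor-kh\}$, a positive multiple of $h$, and insert $k$
portions of size $z/k$. The bin is covered because $z=1$ or $z>s-(k+1)h$. Its
portions contribute $z+kh\leq s$ to the sum in~(\ref{eq:sand}), which proves that inequality.

Finally, discard the bins with more than $\Lambda/\epsilon$ coarse items. There
are at most $\epsilon N$ of them.
\hfill$\Box$
\end{proof}

\subsection{Rounding the Sizes}

The next two lemmas are the core of the analysis.

\begin{lemma}\label{lem:sums}
Let $\delta>0$, and let $B$ be a multiset of at most $K$ numbers in $]0,1/k]$ whose
sum lies in $[1,1+\delta]$. Then at least one of the following holds.
\begin{enumerate}
\item[(a)] $B$ has $2k+2$ subsets whose sums differ pairwise by more than $\delta$.
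\item[(b)] $\|x\|\leq2^{K+1}\delta$ for every $x\in B$.
\end{enumerate}
\end{lemma}
\begin{proof}
Numbers $x\leq\delta$ satisfy the bound in~(b), since $0\in\F$. Let
$y_1\leq\cdots\leq y_m$ be the other numbers, and let $P_j=y_1+\cdots+y_j$, with
$P_0=0$. Then $|P_m-1|\leq K\delta$. If $m\leq k$, every $y_j$ satisfies
\[
1/k\geq y_j\geq P_m-(k-1)/k\geq1/k-K\delta,
\]
and (b) holds since $1/k\in\F$. So assume $m\geq k+1$. We have two cases.

\CASE{Case~1}
Some $j\geq2$ satisfies $|y_j-(P_a-P_{a'})|>\delta$ for all $0\leq a'<a<j$.
Then the $2j$ subset sums
\[
P_0,\ldots,P_{j-1},\quad P_0+y_j,\ldots,P_{j-1}+y_j
\]
differ pairwise by more than $\delta$. For $P_a$ and $P_{a'}+y_j$ with $a>a'$ this is
the assumption, and for all other pairs it follows from $y_1>\delta$. The largest
of these sums is $P_j$.

The assumption with $a=1$ and $a'=0$ gives $y_j>y_1+\delta$. Hence, for each $l>j$,
the sequence $P_{l-1},\,P_l-y_1,\,P_l$ increases in steps larger than $\delta$.
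Every $l>j$ thus adds two subset sums to our list. We get
$2m\geq2k+2$ sums in all, and (a) holds.

\CASE{Case~2}
Every $y_j$ with $j\geq2$ is within $\delta$ of $\sum_{i\in I_j}y_i$, for some
nonempty $I_j\subseteq\{1,\ldots,j-1\}$. Define positive integers by $c_1=1$ and
$c_j=\sum_{i\in I_j}c_i$, and let $\xi_j=|y_j-c_jy_1|$. Then $\xi_1=0$, and for $j\geq2$,
\[
c_j\leq\sum_{i<j}c_i\qquad\text{and}\qquad\xi_j\leq\delta+\sum_{i<j}\xi_i.
\]
By induction, $q=\sum_jc_j\leq2^{K-1}$ and $\sum_j\xi_j\leq(2^{K-1}-1)\delta$. It
follows that $|qy_1-1|\leq(2^{K-1}+K)\delta$, and therefore
\[
\Big|y_j-\frac{c_j}{q}\Big|\leq\xi_j+\frac{c_j}{q}\,|qy_1-1|
\leq(2^K+K)\delta\leq2^{K+1}\delta.
\]
Since $c_j/q\in\F$, (b) holds.
\hfill$\Box$
\end{proof}

\begin{lemma}\label{lem:exchange}
Let $B$ be a multiset of at most $K$ numbers in $]0,1/k]$ with sum at least~$1$. From
$2k+2$ copies of $B$ one can form $2k+1$ disjoint bins, with at most $2K$ numbers
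each, that remain covered when every $x$ is replaced by~$x^-$.
\end{lemma}
\begin{proof}
Let $\Delta=\max_{x\in B}\|x\|$ and $\delta=\Delta/2^{K+2}$. By~(\ref{eq:round}),
a bin with at most $2K$ numbers taken from the copies loses at most
$2K\eta\Delta=\delta$ in the rounding. If the sum of $B$ is at least $1+\delta$, we
can therefore keep the copies as they are.

Otherwise $\delta>0$ and Lemma~\ref{lem:sums} applies. Alternative~(b) fails
because $2^{K+1}\delta<\Delta$. Let $S_0,\ldots,S_{2k+1}$ be the subsets given
by~(a), in increasing order of their sums. Call the copies $B_0,\ldots,B_{2k+1}$ and
regard $S_i$ as a part of $B_i$. The bins
\[
(B_i\setminus S_i)\cup S_{i+1},\qquad 0\leq i\leq2k,
\]
are disjoint. Each has at most $2K$ numbers and level greater than $1+\delta$.
\hfill$\Box$
\end{proof}

For a finite set \T\ of positive thresholds, the {\em value\/} of an element is the
largest threshold that does not exceed its size, if there is one. A
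{\em\T-covering\/} is a collection of disjoint bins, each consisting of at most $2K$
elements whose values add up to at least~1.

\begin{lemma}\label{lem:thresholds}
There are sets $\T_1$ and $\T_2$, with at most $L$ thresholds each, such that
\begin{enumerate}
\item $\T_1$ can be encoded in $O(\zeta)$ bits, and some $\T_1$-covering has at
least $(1-3\epsilon)N-2$ bins;
\item $\T_2$ can be encoded in $O(\log\zeta)$ bits, and some $\T_2$-covering has at
least $\frac{2k+1}{2k+2}(1-3\epsilon)N-O(1)$ bins.
\end{enumerate}
Both coverings have at most $N$ bins.
\end{lemma}
\begin{proof}
Let $z_1\geq z_2\geq\cdots$ be the at most $KN$ elements used in the covering of
Lemma~\ref{lem:sand}. Put $g=\lceil\epsilon N\rceil$ and let $\T_1$ consist of the
sizes $z_g,z_{2g},\ldots$ There are at most $L$ of these, and their denominators
are at most $k2^\zeta$.

Discard the bins that contain one of $z_1,\ldots,z_g$. In the other bins, replace each
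element $z_i$ by $z_{i-g}$. One of the indices $i-g,\ldots,i-1$ is a multiple of
$g$, so the value of $z_{i-g}$ is at least the size of $z_i$. This gives the
$\T_1$-covering, and its bins have at most $K$ elements.

Let $\T_2=\{x^-:x\in\T_1\}$. Classify the bins of the $\T_1$-covering by their
multisets of values. There are at most $(L+1)^K$ classes. Divide each class into
groups of $2k+2$ bins, discarding $O(1)$ bins in total, and apply
Lemma~\ref{lem:exchange} to the values in each group. An element with $\T_1$-value $x$
has $\T_2$-value at least $x^-$, so the result is a $\T_2$-covering.
\hfill$\Box$
\end{proof}

\subsection{Placing the Items}

\begin{lemma}\label{lem:place}
Suppose that $|\T|\leq L$ and that some \T-covering has $N'\leq N$ bins. Given $h$, \T,
and $O(1)$ further bits, an online strategy can cover at least $N'-\epsilon N$ bins.
\end{lemma}
\begin{proof}
In the \T-covering, replace each coarse item by an {\em item slot\/} and each portion
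by a {\em sand slot}, labeled with the value of the element. The {\em shape\/} of a bin
is its multiset of slots. There are at most $\Gamma=(2L+1)^{2K}$ shapes. Let $N_s$ be the
number of bins of shape $s$, and let $\mu=\lceil\epsilon N/\Gamma\rceil$. The
{\em template\/} has $\lfloor N_s/\mu\rfloor\leq\Gamma/\epsilon$ bins of each shape $s$.
The oracle sends the template, using $O(1)$ bits. It does not send~$\mu$.

The strategy works with an unlimited sequence of copies of the template, with the
slots ordered copy by copy. It treats an item $v$ as follows.
\begin{description}
\item[if $v$ is coarse,] it goes to the first empty item slot labeled with the value of $v$;
\item[else] it goes to the first sand slot whose contents are less than its label.
\end{description}
If there is no such slot, the item goes to a spare bin.

The first $\mu$ copies contain at least $N'-\Gamma(\mu-1)\geq N'-\epsilon N$ bins, and at
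most $N_s$ of them have shape $s$. Their slots thus correspond to distinct elements of the
\T-covering. In particular, the input has enough coarse items of each value to fill all their
item slots.

A sand slot with label $\tau$ always holds less than $\tau+h$. Suppose that a sand slot in the
first $\mu$ copies ends below its label. Then all the sand lies in these copies, so
$W<\sum_q(q+h)$, contradicting~(\ref{eq:sand}). Hence every slot in the first
$\mu$ copies holds at least its label, and all their bins are covered.
\hfill$\Box$
\end{proof}

\noindent We can now prove our first main result.

\begin{theorem}\label{thm:strategy}
Fix $k\geq1$ and $R<1$. On $k$-bounded rational inputs, there is an $R$-competitive
strategy that reads $O(\zeta)$ bits on inputs of precision $\zeta$. If
$R<1-1/(2k+2)$, there is one that reads $O(\log\zeta)$ bits.
\end{theorem}
\begin{proof}
The exponent of $h$ takes $O(\log\zeta)$ bits. By Lemmas~\ref{lem:thresholds}
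and~\ref{lem:place}, sending $\T_1$ gives the ratio $1-4\epsilon$, and sending $\T_2$ gives the
ratio $(2k+1)/(2k+2)-4\epsilon$. The additive constants depend only on $k$ and $\epsilon$.
It remains to choose $\epsilon$ small enough.
\hfill$\Box$
\end{proof}

\section{Limits on Further Improvement}\label{sec:lower}

Two of our constructions use independent random signs $s_1,\ldots,s_T$. Each is $+1$
with probability $p$ and $-1$ otherwise. Round $t$ and its items are {\em good\/} if $s_t=+1$
and {\em bad\/} otherwise. We write $g_t=(1+s_t)/2$. The item sizes up to round $t$
depend only on $s_1,\ldots,s_{t-1}$. A pure strategy must therefore place the items of a
round without knowing whether they are good.

We use the Azuma--Hoeffding inequality in the following form; see~\cite{mcdiarmid}. Let $Z_t$ be a
function of $s_1,\ldots,s_t$. Suppose that, given $s_1,\ldots,s_{t-1}$, it has mean at most 0 and
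ranges over an interval of length at most~1. Then, for $\epsilon>0$,
\begin{equation}\label{eq:azuma}
\Pr\big[Z_1+\cdots+Z_T>\epsilon T\big]\leq\exp(-2\epsilon^2T).
\end{equation}

\begin{lemma}\label{lem:union}
Let $T\geq1/\epsilon^2$, and let $\sigma$ be drawn at random from a finite family of inputs.
Suppose that $|\OPTs|\geq V$ with probability at least $1/2$, and that every pure strategy covers
more than $U$ bins with probability at most $\exp(-2\epsilon^2T)$. If\/ \A\ reads at most
$\epsilon^2T$ bits on each input of the family, then one of these inputs has
$|\A(\sigma)|\leq U$ and $|\OPTs|\geq V$.
\end{lemma}
\begin{proof}
Fixing the first $\lfloor\epsilon^2T\rfloor$ bits of the tape gives at most $2^{\epsilon^2T}$
pure strategies, completed arbitrarily where they are undefined. On each input of the family, one of them
acts as \A. The probability that any of them covers more than $U$ bins is at most
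$(2/e^2)^{\epsilon^2T}<1/2$.
\hfill$\Box$
\end{proof}

\subsection{Hiding the Mantissa}

Let $m=k+1$, $p=1/m$, and $\rho=1/(8k^3)$. For positive integers $w$ and $M$, the input has
$T=m^2w^2$ rounds, each consisting of $M$ equal items. Put $N=MT/m$. Round $t$ is {\em light\/} if
$m$ divides $t$, and {\em heavy\/} otherwise. Define $x_1=1/k-\rho$ and
\[
x_{t+1}=\begin{cases}x_t-s_t\rho^{t+1}&\text{if round $t$ is heavy,}\\
x_t+s_t\rho^{t+1}&\text{if round $t$ is light.}\end{cases}
\]
The items of round $t$ have size $x_t$ if it is heavy and $1-kx_t$ if it is light.

Since $|x_t-x_1|<\rho$, heavy items lie in $]1/k-2\rho,1/k[$ and light items lie in $]0,1/(4k^2)[$. All
sizes are multiples of $\rho^{T+1}$, so the precision is $O(T)$. Give heavy items {\em weight\/}~2 and
light items weight~1. The total weight is $(2k+1)N$.

\begin{lemma}\label{lem:first}
A bin of weight at most $2k+1$ is covered if and only if it consists of $k$ heavy items and one
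light item, and its earliest item is good.
\end{lemma}
\begin{proof}
With fewer than $k$ heavy items, the level is below $(k-1)/k+(2k+1)/(4k^2)<1$. With $k$ heavy items and
no light item, it is also below~1. So consider $k$ heavy items and one light item.

Let $\theta=x_{T+1}$. The {\em deviation\/} of an item is its size minus $\theta$ if it is heavy, and
its size minus $(1-k\theta)$ if it is light. The level of the bin is 1 plus the sum of its deviations.
We have $|x_{t+1}-\theta|\leq\rho^{t+2}/(1-\rho)\leq\rho^{t+1}/7$. A deviation in round $t$ therefore has
sign $s_t$ and absolute value between $\rho^{t+1}/2$ and $2k\rho^{t+1}$.

Let $t$ be the earliest round represented in the bin. The items from later rounds contribute at most
$k\cdot2k\rho^{t+2}<\rho^{t+1}/2$ in absolute value. Hence the sum of the deviations has sign~$s_t$.
\hfill$\Box$
\end{proof}

Only one item in $m$ is good on average. This is just enough for an offline solution to begin almost
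every bin with a good item.

\begin{lemma}\label{lem:opt}
With probability at least $1/2$, we have $|\OPTs|\geq(1-4/\sqrt w)N$.
\end{lemma}
\begin{proof}
Divide the rounds into $w$ consecutive epochs, each with $kmw$ heavy and $mw$ light rounds. In each
epoch, mark as many good rounds as possible, up to $kw$ heavy and $w$ light ones. At least $k^2w$ heavy
and $kw$ light rounds of each epoch remain unmarked.

Outside the last epoch, assign $k-1$ heavy rounds and one light round to every marked heavy round, and
assign $k$ heavy rounds to every marked light round. Take these from the unmarked rounds of the next
epoch, without repetition. This is possible because at most $(k-1)kw+kw=k^2w$ heavy and $kw$ light rounds are needed. By
Lemma~\ref{lem:first}, each such marked round now gives $M$ covered bins.

Let $D\geq0$ be $mw^2$ minus the number of marked rounds outside the last epoch. Then
$|\OPTs|\geq N-MD$. The numbers of good heavy and good light rounds in an epoch are binomial, with means
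$kw$ and $w$ and variances no larger than the means. Thus
\[
{\rm E}[D]\leq mw+w\big(\sqrt{kw}+\sqrt w\big)\leq2mw^{3/2}.
\]
Markov's inequality and $N=Mmw^2$ give the claim.
\hfill$\Box$
\end{proof}

\noindent This leads to our second main result.

\begin{theorem}\label{thm:mantissa}
Fix $k\geq1$ and a ratio
\[
R>R_k=1-\frac{1}{2k+4+1/k}.
\]
Every strategy that is $R$-competitive on $k$-bounded rational inputs has
$b(n,\zeta)=\Omega(\min\{n,\zeta\})$.
\end{theorem}
\begin{proof}
Let $\epsilon=(R-R_k)/2$ and fix a pure strategy. Let $o_t\leq M$ be the number of bins that receive
their first item in round $t$. It is determined by $s_1,\ldots,s_{t-1}$. The strategy uses
$Y=\sum_to_t$ bins, and $G=\sum_to_tg_t$ of them begin with a good item. Apply~(\ref{eq:azuma}) to
$Z_t=o_t(g_t-p)/M$. Except with probability $\exp(-2\epsilon^2T)$, we have
$G\leq pY+\epsilon MT$.

Suppose that this holds and that $a$ bins are covered. By Lemma~\ref{lem:first}, a covered bin has
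weight at least $2k+1$, and at least $2k+2$ unless it begins with a good item. Each of the other
$Y-a$ bins has weight at least $1\geq p$. Hence
\[
(2k+1)N\geq(2k+2)a-G+p(Y-a)\geq(2k+2-p)a-\epsilon mN.
\]
Since $(2k+1)/(2k+2-p)=R_k$ and $m\leq2k+2-p$, we get $a\leq(R_k+\epsilon)N$.

For all sufficiently large $w$ and all $M\geq1$,
\[
(R_k+\epsilon)N<R(1-4/\sqrt w)N-C.
\]
By Lemmas~\ref{lem:union} and~\ref{lem:opt}, an $R$-competitive strategy must then read more than
$\epsilon^2T$ bits on some input of the family. This input has length $MT$ and precision $O(T)$. Take $M=1$ and
the largest $w$ that $n$ and $\zeta$ permit. Then $T=\Omega(\min\{n,\zeta\})$.
\hfill$\Box$
\end{proof}

The freedom in $M$ shows that the bound also applies when the precision is small compared with the
length of the input.

\begin{corollary}\label{cor:n}
On $k$-bounded inputs with $\zeta\leq\log n$, every ratio below $1-1/(2k+2)$ is achieved with
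$O(\log\log n)$ bits, and every ratio above $R_k$ requires $\Omega(\log n)$ bits. On those with
$\zeta\leq n$, the same holds with $O(\log n)$ and $\Omega(n)$ bits.
\end{corollary}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:strategy}. The family above has precision
$\zeta=\lceil(T+1)\log(8k^3)\rceil$. Take $M=2^\zeta$ for the first lower bound and
$M=\lceil\zeta/T\rceil=O(1)$ for the second.
\hfill$\Box$
\end{proof}

\subsection{Hiding the Exponent}

The $O(\log\zeta)$ bits in Theorem~\ref{thm:strategy} are spent on exponents. We now show that, for
$k\geq3$, they cannot be replaced by any sublinear function of~$n$.

\begin{theorem}\label{thm:exponent}
Fix $k\geq1$, $0<p<1$, and a ratio
\[
R>R'_k(p)=1-\frac{p(1-p^k)}{k+1-p^k}.
\]
Every strategy that is $R$-competitive on $k$-bounded rational inputs has
$b(n,\zeta)=\Omega(\min\{n,\log\zeta\})$. In particular, it needs $\Omega(n)$ bits when the
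precision is unbounded.
\end{theorem}
\begin{proof}
Let $Q=4kT$ and $H=\lceil(1-p)T/k\rceil\leq T$. Define exponents by $d_1=2^T+1$ and
$d_{t+1}=d_t-s_t2^{T-t}$, and put $d=d_{T+1}$. All exponents lie in $[2,2^{T+1}]$. Moreover,
$d_t\geq d+1$ if round $t$ is good, and $d_t\leq d-1$ if it is bad. The input consists of, in this order,
\begin{enumerate}
\item $H$ {\em helpers\/} of size $1/Q$,
\item one {\em heavy\/} item of size $1/k-Q^{-d_t}$ for each round $t=1,\ldots,T$,
\item $T$ {\em fillers\/} of size $Q^{-d}$.
\end{enumerate}
It has at most $3T$ items, and its precision satisfies $\log\zeta=O(T)$.

Any $k$ heavy items cover a bin together with one helper, and any $k$ good ones do so together with one filler. By
Chebyshev's inequality, the number of good items is within $\sqrt T$ of $pT$ with probability at least
$3/4$. Using fillers for the good items and helpers for the bad ones, we then get
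\begin{equation}\label{eq:opt2}
|\OPTs|\geq(T-2\sqrt T)/k-2.
\end{equation}

The helpers and fillers have total size at most $1/(2k)$, so every covered bin has at least $k$ heavy items. A
bad item falls short of $1/k$ by at least $Q^{1-d}$, which is more than all the fillers together. Hence a covered bin with exactly
$k$ heavy items contains a helper or has no bad item.

Fix a pure strategy and follow it until the fillers arrive. Call a bin with $j$ heavy items {\em clean\/}
if $j\leq k$ and it contains no helper and no bad item. Define its potential by
\[
\Phi=j-p^k+\begin{cases}1&\text{if it contains a helper,}\\
p^{k-j}&\text{if it is clean,}\\0&\text{otherwise.}\end{cases}
\]
Empty bins have potential 0, and no bin has negative potential. By the previous paragraph, a bin
that is eventually covered has $\Phi\geq k+1-p^k$ after round~$T$.

The helpers come first, so each raises the total potential by at most $1-p^k$. The item of round $t$
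raises it by 1 if it enters a bin that is not clean, and by 0 if it enters a clean bin with $j=k$. If it enters a clean
bin with $j<k$, the increase is $1+p^{k-j-1}(g_t-p)$. The choice of bin does not depend on $s_t$, so
(\ref{eq:azuma}) applies with $Z_t$ equal to the increase minus~1. Except with probability
$\exp(-2\epsilon^2T)$, the number of covered bins is therefore at most
\[
\frac{(1-p^k)H+(1+\epsilon)T}{k+1-p^k}\leq\big(R'_k(p)+\epsilon\big)\frac Tk+1.
\]
Put $\epsilon=(R-R'_k(p))/2$ and compare with~(\ref{eq:opt2}). By Lemma~\ref{lem:union}, an
$R$-competitive strategy reads more than $\epsilon^2T$ bits on one of these inputs, for all sufficiently large $T$. The
largest $T$ that $n$ and $\zeta$ permit is $\Omega(\min\{n,\log\zeta\})$.
\hfill$\Box$
\end{proof}

The last row of the table in Section~\ref{sec:intro} lists $R'_1(2-\sqrt2)$, $R'_2(2/3)$, and $R'_3(2/3)$. We have
$R'_k(2/3)<1-1/(2k+2)$ for every $k\geq3$. For $k=3$ this reads $131/150<7/8$, and for $k\geq4$ it follows
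from $p(1-p^k)\geq130/243>1/2$. For $k\geq2$, the choice $p=1-(\ln k)/k$ gives $p^k\leq1/k$, and hence
\[
R'_k(p)\leq\frac{k}{k+1}+\frac{1+\ln k}{k(k+1)}.
\]
On arbitrary real items, sublinear advice can thus remove at most a fraction $(1+\ln k)/k$ of the loss of~\DNF.

On long inputs, one exponent is needed for any improvement over \DNF. The proof adapts the argument of Boyar
{\em et al.}\ to $k$-bounded inputs and keeps track of the precision.

\begin{theorem}\label{thm:log}{\rm(Corresponding to the $\log\log n$ bound in~\cite{boyar})}
Fix $k\geq1$ and $R>k/(k+1)$. Every strategy that is $R$-competitive on $k$-bounded rational inputs has
$b(n,\zeta)\geq\log\min\{\zeta,\log n\}-O(1)$.
\end{theorem}
\begin{proof}
Let $\epsilon=R-k/(k+1)$ and fix a positive integer $M\geq2C/\epsilon$. For an integer $J\geq1$, put $u=1/(2kM2^J)$ and
$N_j=M2^{J-j}$. The input $\sigma_j$, for $0\leq j<J$, has $M2^J$ tiny items of size $u$, followed by $kN_j$ heavy
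items of size $(1-2^ju)/k$. It has length $O(2^J)$, precision $J+O(1)$, and optimum at least~$N_j$.

Fix a pure strategy, and let $y_j$ be the number of bins in which it puts at least $2^j$ tiny items. Summing over the bins gives
$\sum_j2^jy_j\leq2M2^J$. On $\sigma_j$, a covered bin has at least $k+1$ heavy items, or $k$ heavy and at least $2^j$
tiny ones. So at most $(kN_j+y_j)/(k+1)$ bins are covered.

To cover $RN_j-C\geq(R-\epsilon/2)N_j$ bins, the strategy needs $y_j\geq\epsilon N_j$, that is,
$2^jy_j\geq\epsilon M2^J$. This holds for at most $2/\epsilon$ values of $j$. If $b$ bits suffice for all $J$
inputs, then $2^b\geq\epsilon J/2$. Take $J=\min\{\zeta,\log n\}-O(1)$.
\hfill$\Box$
\end{proof}

Theorems~\ref{thm:strategy}, \ref{thm:mantissa}, and~\ref{thm:log} combine as follows.

\begin{corollary}\label{cor:zeta}
Fix $k\geq1$ and $R<1$, and consider $k$-bounded inputs of precision $\zeta$ and arbitrary length. The number of advice bits
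necessary and sufficient for competitive ratio $R$ is
\[
\begin{cases}
0&\text{if }R\leq1-\frac1{k+1},\\[0.5ex]
\Theta(\log\zeta)&\text{if }1-\frac1{k+1}<R<1-\frac1{2k+2},\\[0.5ex]
\Theta(\zeta)&\text{if }1-\frac1{2k+4+1/k}<R<1.
\end{cases}
\]
\end{corollary}

\section{Conclusions}

On $\zeta$-bit items smaller than $1/k$, advice of size $O(\log\zeta)$ brings the loss arbitrarily close to half that of \DNF. On long
inputs, reducing the loss by a further factor $1+\Theta(1/k)$ already takes exponentially more advice. For $k\geq3$, the halving depends on the bound on the
precision, as it is impossible for arbitrary real items with sublinear advice.

Corollary~\ref{cor:zeta} leaves open an interval of ratios of length less than $1/(2(k+1)^2)$, which is $[3/4,6/7]$ for $k=1$. It would be
interesting to know where in this interval the advice size changes from $\log\zeta$ to $\zeta$, and whether it does so in a single jump. The
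constants hidden in Theorem~\ref{thm:strategy} grow quickly as the ratio approaches its limit, and we have not tried to optimize them.

\begin{thebibliography}{99}

\bibitem{aks}
Angelopoulos, S., Kamali, S., Shadkami, K.: Online bin packing with predictions.
In: Proc.\ IJCAI (2022)

\bibitem{assmann}
Assmann, S.F., Johnson, D.S., Kleitman, D.J., Leung, J.Y.-T.: On a dual version of the
one-dimensional bin packing problem. J.~Algorithms 5(4), 502--525 (1984)

\bibitem{berg}
Berg, M., Kamali, S.: Online bin covering with frequency predictions. arXiv:2401.14881 (2024)

\bibitem{borodin}
Borodin, A., Pankratov, D., Salehi-Abari, A.: A simple PTAS for the dual bin packing problem and
advice complexity of its online version. arXiv:1708.01657 (2017)

\bibitem{boyar}
Boyar, J., Favrholdt, L.M., Kamali, S., Larsen, K.S.: Online bin covering with advice.
Algorithmica 83(3), 795--821 (2021)

\bibitem{packing}
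Boyar, J., Kamali, S., Larsen, K.S., L\'opez-Ortiz, A.: Online bin packing with advice.
Algorithmica 74(1), 507--527 (2016)

\bibitem{exact}
Brodnik, A., Nilsson, B.J., Vujovi\'c, G.: Online bin covering with exact parameter advice.
arXiv:2309.13647 (2023)

\bibitem{little}
Brodnik, A., Nilsson, B.J., Vujovi\'c, G.: Improving online bin covering with little advice.
arXiv preprint (June 2025)

\bibitem{cjk}
Csirik, J., Johnson, D.S., Kenyon, C.: Better approximation algorithms for bin covering.
In: Proc.\ SODA, pp.~557--566 (2001)

\bibitem{totik}
Csirik, J., Totik, V.: Online algorithms for a dual version of bin packing.
Discrete Appl.\ Math.\ 21(2), 163--167 (1988)

\bibitem{vega}
Fernandez de la Vega, W., Lueker, G.S.: Bin packing can be solved within $1+\varepsilon$ in linear
time. Combinatorica 1(4), 349--355 (1981)

\bibitem{lev}
Lev, V.F.: The structure of multisets with a small number of subset sums. Ast\'erisque 258 (1999).
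See also: Zero-sum-free sequences with few subsequence sums, arXiv:2110.01081 (2021)

\bibitem{mcdiarmid}
McDiarmid, C.: On the method of bounded differences. In: Surveys in Combinatorics, pp.~148--188.
Cambridge University Press (1989)

\bibitem{mikkelsen}
Mikkelsen, J.W.: Randomization can be as helpful as a glimpse of the future in online computation.
In: Proc.\ ICALP (2016). arXiv:1511.05886

\end{thebibliography}
\end{document}
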